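# A Short Proof for Asynchronous Decentralized SGD in the Cluster-Based Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence theorem of Attiya and Schiller for crash-tolerant asynchronous *stochastic gradient descent* (SGD) on smooth, non-convex functions. The analysis rests on one inclusion between convex sets of random vectors. Taking diameters in this inclusion shows that the processes stay close together. Following it backward in time produces a single SGD sequence, to which the sequential descent argument applies.

The proof covers every approximate agreement subroutine whose averaging weights do not depend on its inputs. The original proof uses this property tacitly. The original subroutine lacks it, and we show that the theorem fails with that subroutine. We replace it by an elementary one that has the property and tolerates the same failures.

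We obtain the claimed bound with the original parameters and a smaller error term. With five communication rounds per iteration, the same proof removes the logarithmic factor.

## 1 Introduction

Stochastic gradient descent searches for a minimum of a *cost function* $Q:\mathbb R^d\to\mathbb R$ by moving against random estimates of its gradient. Suppose that $Q$ is smooth and that each of $T$ iterations averages $n_b$ independent estimates. Then a randomly chosen iterate has expected squared gradient $O(1/\sqrt{n_bT})$ [8]. This *mini-batch* rate is the natural target for a distributed implementation.

Attiya and Schiller [3] study this target in the *cluster-based model* [14], where asynchronous, crash-prone processes exchange messages and also share memory within clusters. In each iteration of their algorithm, a process averages $n_b$ stochastic gradients and takes a step with learning rate $\eta$. It then runs *multidimensional approximate agreement* (MDAA), which shrinks the squared diameter of the parameters by a factor $q$.

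Their main convergence theorem [3, Theorem 2] takes $T\ge\max\{16L^2n_b,4n_b\}$, $\eta=\sqrt{n_b/T}$ and $q=\eta/4$. It asserts that after $R=O(T\log T)$ communication rounds, every output $x^i_\tau$ satisfies

$$
\mathbb E\|\nabla Q(x^i_\tau)\|_2^2\le C\,\bigl(\Delta_Q+5\sigma^2\max\{L,L^2\}+4\sigma^2\bigr)\frac{\log R}{\sqrt{n_bR}}. \tag{1}
$$

Here $L$ is the smoothness constant, $\sigma^2$ bounds the variance of an estimate, and $\Delta_Q$ is the initial gap in cost.

*The first contribution* is a short proof of (1), with a smaller right-hand side (Theorem 1). The proof in [3] follows one process and treats the displacement caused by agreement as an error in its gradient. This error is the disagreement divided by $\eta$, which is why $q$ must be of order $\eta$. We follow a convex combination of all the parameters, chosen backward in time so that agreement does not displace it. Four short lemmas then replace nine lemmas and four auxiliary propositions, and every $q\le 1/4$ works.

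*The second contribution* is an MDAA algorithm that only relays values and takes plain averages (Theorem 2). Its analysis needs just the triangle inequality, and its round complexity is independent of the dimension and of the number of processes.

*The third contribution* is a correction. The proofs of Lemmas 11 and 12 in [3] move the convex weights of MDAA out of an expectation. This presumes that the weights do not depend on the gradients, whereas the *MidExtremes* rule used in [3] selects them by looking at the values. With that rule, (1) is false even for $Q(x)=x^2/2$ (Theorem 3), so no proof can retain that subroutine. We keep the SGD algorithm, its parameters, the assumptions on $Q$ and the resilience, and change only the implementation of MDAA.

Appendix A treats the companion theorem of [3] for strongly convex functions. The lower bound of [3] for partitioned systems is not revisited. All numbering and corrections refer to the arXiv version of [3]; we have not compared it with the journal version.

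## 2 Related Work

The analysis in [3] builds on the *effective gradient* method from Byzantine learning (see [6]). We know of no other proof of its theorem.

*Auxiliary sequences* of the kind used here go back to Tsitsiklis, Bertsekas and Athans [17], who assume bounds on communication delays. The underlying weights are known as an absolute probability sequence [15]. Su and Vaidya [16] use products of row-stochastic matrices for convex optimization with crashes. Pairing a descent inequality with a bound on disagreement is standard in decentralized SGD [10], where the mixing is doubly stochastic and preserves the plain average. Asynchronous agreement does not preserve that average. Tyurin and Sivtsov [18] analyze asynchronous methods along a single branch of a computation tree. Our proof belongs to this tradition. Phrasing it with convex sets avoids matrix products, their limits, and any separate treatment of crashed processes.

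*Multidimensional approximate agreement* was defined in [12]. Contraction rates independent of the dimension and of the number of processes are obtained by geometric rules such as MidExtremes [7] and the center of the smallest enclosing ball [11]. These rules inspect the values. We instead relay sets of values until any two processes share a majority of them. This idea comes from the witness technique [1] and from Gafni's common core (see [4]), and we adapt it to clusters through the notion of representation [2]. Lemma 1 is the classical argument behind Dobrushin's ergodic coefficient [5].

Karimireddy, He and Jaggi [9] showed that median-like aggregation rules can bias SGD under skewed noise. Theorem 3 exhibits the same effect for MidExtremes.

## 3 Preliminaries

### 3.1 Model of Computation

We use the model of [3]. The processes $1,\dots,n$ are divided into $m$ disjoint clusters, and $\mathsf{cluster}(i)$ is the cluster containing $i$. Each cluster has its own atomic read/write registers. Any two processes are connected by a reliable link with unbounded delay. At most $f$ processes crash.

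A set of processes *represents* the union of the clusters that it meets. Let $f^*$ be the largest integer such that every set of $n-f^*$ processes represents more than $n/2$ processes. We assume $f\le f^*$, which gives:

$$
\text{a set that represents at least } n-f \text{ processes represents more than } n/2. \tag{2}
$$

Indeed, the represented set has at least $n-f^*$ members, and it represents only itself.

The adversary is *weak and static*. It fixes the *schedule*, meaning the order of steps, the message deliveries and the crashes, independently of the random choices of the processes. (In [3] this is expressed by valid execution trees.) Our upper bounds hold for every schedule. A *communication round* is a broadcast followed by a wait for messages with the same tag.

### 3.2 Stochastic Gradient Descent

The function $Q$ is bounded below by $Q^*$, and $\nabla Q$ is $L$-Lipschitz. Consequently,

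$$
Q(y)\le Q(x)+\nabla Q(x)^{\mathsf T}(y-x)+\tfrac L2\|y-x\|_2^2. \tag{3}
$$

Processes draw independent samples $z$ from a distribution $\mathcal D$. For every $x$, the stochastic gradient $G(x,z)$ satisfies

$$
\mathbb E\,G(x,z)=\nabla Q(x),\qquad \mathbb E\|G(x,z)-\nabla Q(x)\|_2^2\le\sigma^2 .
$$

We fix $1\le n_b\le n-f$ and an initial point $x_1$, and write $s^2=\sigma^2/n_b$ and $\Delta_Q=Q(x_1)-Q^*$.

We regard square-integrable random vectors as points of a Hilbert space, with

$$
\langle u,v\rangle=\mathbb E[u^{\mathsf T}v],\qquad \|u\|^2=\mathbb E\|u\|_2^2 .
$$

Convex hulls and diameters are taken in this space, so *the weights of a convex combination are never random*. Unlike in [3], $\operatorname{diam}$ denotes the unsquared diameter. By the triangle inequality, taking the convex hull does not change the diameter of a set.

## 4 Non-Convex Cost Functions

In MDAA with parameter $q\in(0,1)$, each participant has an input in $\mathbb R^d$, and each nonfaulty process returns an output. There are two requirements.

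- **Convexity:** every output is a convex combination of the inputs.
- **$q$-Contraction:** any two outputs are at distance at most $\sqrt q$ times the diameter of the inputs.

Requiring contraction only for nonfaulty processes, as in [3], is equivalent, since every finite execution can be continued without failures.

An MDAA algorithm is *oblivious* if, once the schedule is fixed, neither its pattern of communication nor the weights of these convex combinations depend on the inputs. Section 5 gives an oblivious algorithm that takes $2\lceil\log_2(1/q)\rceil$ communication rounds.

**Lemma 1.** *If the inputs of an oblivious MDAA algorithm are random vectors, then $q$-contraction also holds in the norm $\|\cdot\|$.*

*Proof.* Consider two outputs $\sum_k w_ky_k$ and $\sum_k w'_ky_k$. Let $J=\{k:w_k>w'_k\}$ and $\theta=\sum_{k\in J}(w_k-w'_k)$. The positive and negative parts of $w-w'$ both have total weight $\theta$. Hence the outputs differ by $\theta(a-b)$, where $a$ and $b$ lie in the convex hull of the inputs.

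Now run the same schedule with a fixed unit vector as the input on $J$, and with $0$ elsewhere. The two outputs are at distance $\theta$, so $\theta\le\sqrt q$. ∎

Algorithm 1 is Algorithm 2 of [3].

> **Algorithm 1.** Cluster-based SGD: code for process $i$
>
> Global input: $x_1$, and an independent, uniformly random $\tau\in\{1,\dots,T\}$
>
> 1. $x^i_1\gets x_1$
> 2. **for** $t=1,\dots,T$ **do**
> 3. &emsp; draw $z^i_t$ from $\mathcal D$ and broadcast $G(x^i_t,z^i_t)$ with tag $t$
> 4. &emsp; wait for $n_b$ gradients with tag $t$, and let $g^i_t$ be their average
> 5. &emsp; $x^i_{t+1}\gets\mathsf{MDAA}_t(x^i_t-\eta g^i_t,\;q)$
> 6. output $x^i_\tau$

Assume that MDAA is oblivious, and fix a schedule. Let $V_0$ be the set of processes that start, and let $V_t$ be the set of those that complete iteration $t$. The schedule determines these sets, the senders in Line 4, and all the MDAA weights. In particular, each $x_t^k$ is measurable with respect to the $\sigma$-field $\mathcal F_t$ generated by the samples of iterations $1,\dots,t-1$. It is square-integrable, by induction on $t$, using smoothness and the variance bound.

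Define three convex sets, of parameters, gradients and noise:

$$
\begin{aligned}
K_t&=\operatorname{conv}\{x^k_t:k\in V_{t-1}\},\\
H_t&=\operatorname{conv}\{\nabla Q(u):u\in K_t\},\\
N_t&=\{\xi:\ \mathbb E[\xi\mid\mathcal F_t]=0,\ \|\xi\|\le s\}.
\end{aligned}
$$

Let $D_t=\operatorname{diam}K_t$. Smoothness gives $\operatorname{diam}H_t\le LD_t$. The elements of $K_t$ and $H_t$ are $\mathcal F_t$-measurable, so they are orthogonal to $N_t$.

The next lemma contains everything that we need to know about the algorithm.

**Lemma 2.** *Let $Y_t=\{u-\eta h-\eta\xi: u\in K_t,\ h\in H_t,\ \xi\in N_t\}$. Then*

$$
K_{t+1}\subseteq Y_t\qquad\text{and}\qquad D_{t+1}\le\sqrt q\,\operatorname{diam}Y_t .
$$

*Proof.* Suppose that process $j$ hears from the set $S$ in Line 4. Write $g^j_t=h+\xi$, where $h=\frac1{n_b}\sum_{k\in S}\nabla Q(x^k_t)\in H_t$. Given $\mathcal F_t$, the vector $\xi$ is the average of $n_b$ independent centered vectors, each of variance at most $\sigma^2$. So $\xi\in N_t$.

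Thus every input of $\mathsf{MDAA}_t$ lies in $Y_t$. Since $Y_t$ is convex and the weights are not random, it also contains the outputs and their convex hull $K_{t+1}$. The bound on $D_{t+1}$ follows from Lemma 1. ∎

**Internal Convergence.** Taking diameters shows that the processes stay close together.

**Lemma 3.** *If $\eta L\le1/4$ and $q\le1/4$, then $D_t^2\le 8q\eta^2s^2\le2\eta^2s^2$ for every $t$.*

*Proof.* We have $D_1=0$. By Lemma 2, orthogonality and induction,

$$
D_{t+1}^2\le q\bigl((1+\eta L)^2D_t^2+(2\eta s)^2\bigr)\le q\,(2D_t^2+4\eta^2s^2)\le8q\eta^2s^2. \qquad ∎
$$

**External Convergence.** Following the inclusion backward shows that the gradients become small.

**Lemma 4.** *If $\eta L\le1/4$ and $q\le1/4$, then for every $i\in V_T$,*

$$
\frac1T\sum_{t=1}^T\|\nabla Q(x^i_t)\|^2\le\frac{4\Delta_Q}{\eta T}+4L\eta s^2 .
$$

*Proof.* Start from $u_{T+1}=x^i_{T+1}$. For $t=T,\dots,1$, use Lemma 2 to choose $u_t\in K_t$, $h_t\in H_t$ and $\xi_t\in N_t$ with

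$$
u_{t+1}=u_t-\eta(h_t+\xi_t).
$$

Since $K_1=\{x_1\}$, we arrive at $u_1=x_1$.

Put $a_t=\nabla Q(u_t)$ and $\varepsilon=L\eta s^2$. The vectors $a_t$, $h_t$ and $\nabla Q(x^i_t)$ all lie in $H_t$. By Lemma 3, the squared distance between any two of them is at most $2L^2\eta^2s^2\le\varepsilon/2$. Therefore,

$$
\begin{aligned}
\mathbb E\,Q(u_{t+1})-\mathbb E\,Q(u_t)
&\le-\eta\langle a_t,h_t\rangle+\tfrac{L\eta^2}2\bigl(\|h_t\|^2+s^2\bigr) &&\text{by (3) and orthogonality}\\
&\le\tfrac\eta2\bigl(\|h_t-a_t\|^2-\|a_t\|^2+\varepsilon\bigr) &&\text{since } \eta L\le1\\
&\le\tfrac\eta4\bigl(3\varepsilon-2\|a_t\|^2\bigr) &&\text{since } \|h_t-a_t\|^2\le\varepsilon/2\\
&\le\tfrac\eta4\bigl(4\varepsilon-\|\nabla Q(x^i_t)\|^2\bigr) &&\text{since } \|\nabla Q(x^i_t)\|^2\le2\|a_t\|^2+\varepsilon .
\end{aligned}
$$

Sum over $t$. The left-hand side telescopes to a quantity that is at least $-\Delta_Q$. ∎

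Counting communication rounds gives the main result.

**Theorem 1.** *Let $T\ge16L^2n_b$, $\eta=\sqrt{n_b/T}$ and $q\le1/4$. With any oblivious MDAA algorithm, Algorithm 1 guarantees, for every schedule and all $i,j\in V_T$,*

$$
\mathbb E\|\nabla Q(x^i_\tau)\|_2^2\le\frac{4(\Delta_Q+L\sigma^2)}{\sqrt{n_bT}},
\qquad
\mathbb E\|x^i_\tau-x^j_\tau\|_2^2\le\frac{8q\sigma^2}{T}. \tag{4}
$$

*With the MDAA algorithm of Section 5, every nonfaulty process terminates, and the number $R$ of communication rounds satisfies the following.*

*(a) If also $T\ge4n_b$ and $q=\eta/4$, then $R\le5T\log_2T$ and*

$$
\mathbb E\|\nabla Q(x^i_\tau)\|_2^2\le\frac{9(\Delta_Q+L\sigma^2)\sqrt{\log_2R}}{\sqrt{n_bR}}.
$$

*In particular, (1) holds with $C=9$ and binary logarithms.*

*(b) If $q=1/4$, then $R=5T$ and*

$$
\mathbb E\|\nabla Q(x^i_\tau)\|_2^2\le\frac{9(\Delta_Q+L\sigma^2)}{\sqrt{n_bR}}.
$$

*Proof.* The assumption on $T$ gives $\eta L\le1/4$. Since $\tau$ is uniform and independent, (4) follows by substituting $\eta$ and $s$ in Lemmas 4 and 3.

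Termination follows from $n_b\le n-f$ and Theorem 2, which also gives $R=T(1+2\lceil\log_2(1/q)\rceil)$.

In case (a) we have $\eta\le1/2$, so $q=\eta/4$ is admissible. Also $1/q\le4\sqrt T$ and $T\ge4$. Hence $T\le R\le T(7+\log_2T)\le5T\log_2T$, and so $1/T\le5(\log_2R)/R$. In case (b), $1/T=5/R$. Both bounds now follow from (4) and $4\sqrt5<9$. ∎

For $q=\eta/4$, the internal bound in (4) equals $2\sigma^2\eta^3/n_b$, which is the bound claimed in [3, Lemma 16].

## 5 Cluster-Based MDAA

Algorithm 2 uses two operations. Each successive call has its own array of registers or its own message tag, common to all processes making that call.

- $\mathsf{collect}(a)$ writes $a$ to the caller's register in an initially empty array of its cluster. It then reads the whole array and returns the list of entries found. *The entry written first appears in every returned list*, because each process writes before it reads.
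- $\mathsf{exchange}(A)$ broadcasts the set $A$ and waits for sets from senders that represent at least $n-f$ processes. It returns the union of these sets. This takes one communication round.

A set of pairs $(j,v)$ is said to represent the processes that its indices $j$ represent.

> **Algorithm 2.** Oblivious $\mathsf{MDAA}(y,q)$: code for process $i$
>
> 1. $v\gets y$
> 2. **repeat** $\lceil\log_2(1/q)\rceil$ times &emsp; (each repetition is a *phase*)
> 3. &emsp; **repeat** $|\mathsf{cluster}(i)|$ times: $v\gets$ the average of $\mathsf{collect}(v)$
> 4. &emsp; $A\gets\mathsf{exchange}(\{(i,v)\})$
> 5. &emsp; $B\gets\mathsf{exchange}\bigl(\bigcup\mathsf{collect}(A)\bigr)$
> 6. &emsp; **for** each process $k$ represented by $B$: $v_k\gets$ the value in $B$ with the least index in $\mathsf{cluster}(k)$
> 7. &emsp; $v\gets$ the average of $v_k$ over these processes $k$
> 8. **return** $v$

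**Lemma 5.** *If the values entering a phase have diameter $D$, then the values leaving it have diameter at most $D/\sqrt2$.*

*Proof.* Every value computed in the phase lies in the convex hull of the entering values.

First consider a cluster of size $p$. In one repetition of Line 3, the value written first has weight at least $1/p$ in every average. Cancel this common weight $1/p$. The difference of two averages is then $1-1/p$ times the difference of two convex combinations of the values written. After $p$ repetitions, the values of the cluster therefore have diameter at most $(1-1/p)^pD\le D/e$.

Now let $i$ and $j$ complete the phase. By (2), there is a cluster from which both hear in Line 5, possibly through different members. Every set sent from that cluster in Line 5 contains the set $A^*$ that was written first in its collect. As $A^*$ was returned by Line 4, it represents a set $M$ of more than $n/2$ processes, again by (2).

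For each $k\in M$, both $i$ and $j$ give weight at least $1/n$ to their own $v_k$ in Line 7. These two values come from $\mathsf{cluster}(k)$, so they are within $D/e$ of each other. Pair them off with weight $1/n$ each, which accounts for total weight $\theta=|M|/n>1/2$. The remaining weight $1-\theta$ is on values within $D$ of each other. The new values of $i$ and $j$ are thus at distance at most

$$
\theta\,\frac De+(1-\theta)D\le\frac{1+1/e}{2}\,D\le\frac D{\sqrt2}. \qquad ∎
$$

**Theorem 2.** *If $f\le f^*$, then Algorithm 2 is an oblivious MDAA algorithm that achieves $q$-contraction in $2\lceil\log_2(1/q)\rceil$ communication rounds.*

*Proof.* A collect is wait-free. By induction, all nonfaulty processes reach each exchange. There are at least $n-f$ of them, so they all complete it.

The schedule alone determines which registers are found nonempty, which messages arrive, and hence which indices occur in $A$ and $B$. So every average has weights that do not depend on the inputs. This gives convexity and obliviousness. Finally, each phase takes two rounds and, by Lemma 5, at least halves the squared diameter. ∎

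Algorithm 2 costs more than the subroutine of [3] in local work and message size, which (1) does not measure. A phase uses $p+1$ collects on fresh arrays in a cluster of size $p$, rather than a constant number. A message in Line 5 carries up to $m$ vectors rather than one, since the pair with the least index in each cluster must be forwarded.

## 6 Impossibility of Convergence with MidExtremes

When the clusters are singletons and $d=1$, the MDAA algorithm of [3, Algorithm 3] takes a simple form. In each of one or more rounds, a process broadcasts its value, waits for $n-f$ values, and adopts the midpoint of the smallest and the largest. This satisfies convexity and contraction, but the midpoint of unbiased estimates need not be unbiased.

**Theorem 3.** *Let Algorithm 1 use the MDAA algorithm of [3]. There is an instance satisfying all assumptions of Section 3 such that, for all $T$, $\eta>0$ and $q\in(0,1)$, some schedule gives $\mathbb E\|\nabla Q(x^i_\tau)\|_2^2\ge1/81$ for every nonfaulty process $i$.*

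*Proof.* Take four singleton clusters, so that $f^*=1$, and let $f=n_b=d=1$. Let $z=2$ with probability $1/3$ and $z=-1$ otherwise. The loss $x^2/2+zx$ gives $Q(x)=x^2/2$, $G(x,z)=x+z$, $L=1$ and $\sigma^2=2$. Start at $x_1=-1/9$.

Process 4 crashes at the outset, and in Line 4 of Algorithm 1 each other process receives its own gradient first. In every round of MDAA, these three processes must hear from one another. So they agree after the first round, and their common parameter satisfies

$$
x_{t+1}=(1-\eta)x_t-\eta\zeta_t,\qquad \zeta_t=\tfrac12\Bigl(\min_{k\le3}z^k_t+\max_{k\le3}z^k_t\Bigr).
$$

The variable $\zeta_t$ equals $2$, $-1$ and $1/2$ with probabilities $1/27$, $8/27$ and $18/27$, so $\mathbb E\,\zeta_t=1/9$. By induction, $\mathbb E\,x_t=-1/9$ for every $t$. Hence $\mathbb E[Q'(x_t)^2]\ge(\mathbb E\,x_t)^2=1/81$. ∎

The right-hand side of (1) tends to zero as $T$ grows, so (1) fails on this instance. Thus the word "oblivious" cannot be dropped from Theorem 1.

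## 7 Summary

Asynchronous SGD in the cluster-based model attains the mini-batch rate for smooth functions whenever $f\le f^*$, with five communication rounds per iteration. Both internal and external convergence follow from the inclusion in Lemma 2. The agreement subroutine must choose its weights without looking at the values for this proof to apply, and relaying followed by plain averaging achieves this. A natural next question is whether an equally simple oblivious subroutine can send one vector per message with a number of rounds independent of $n$.

## A Strongly-Convex Cost Functions

This appendix is not needed for Theorem 1. It recasts the argument for [3, Theorem 1] in the notation of Section 4 and corrects one term.

Let $Q$ be $L$-smooth and $\mu$-strongly convex, with minimizer $x^*$. In [3, Algorithm 1], process $i$ starts at an arbitrary point $x^i_1$. In iteration $t$ it broadcasts $x^i_t-\eta_tG(x^i_t,z^i_t)$, and it takes $x^i_{t+1}$ to be the average of $n_b$ such vectors. No agreement is used, and only $n_b\le n-f$ is assumed.

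**Theorem 4.** *Let $\eta_t=\beta/(\gamma+t)\le1/L$, where $\beta\mu>1$ and $\gamma>0$. Let either $e_t=\max_{i,j\in V_{t-1}}\|x^i_t-x^j_t\|^2$ and $c=4$, or $e_t=\max_{i\in V_{t-1}}\|x^i_t-x^*\|^2$ and $c=1$. Then*

$$
e_{T+1}\le\Bigl(\frac{\gamma+1}{\gamma+T+1}\Bigr)^2e_1+\frac{c\beta^2\sigma^2}{(\beta\mu-1)(\gamma+T+1)\,n_b}.
$$

*Proof.* The map $F_t(x)=x-\eta_t\nabla Q(x)$ fixes $x^*$. It is a gradient, and it satisfies

$$
0\le(F_t(x)-F_t(y))^{\mathsf T}(x-y)\le(1-\eta_t\mu)\|x-y\|_2^2 .
$$

A gradient with this property is $(1-\eta_t\mu)$-Lipschitz [13, Theorem 2.1.5]. As in Lemma 2, every $x^i_{t+1}$ lies in $\operatorname{conv}\{F_t(x^k_t):k\in V_{t-1}\}-\eta_tN_t$. Orthogonality gives

$$
e_{t+1}\le(1-\eta_t\mu)^2e_t+c\eta_t^2s^2 .
$$

Put $r=\gamma+t$, $\alpha=(\gamma+1)^2e_1$ and $\nu=c\beta^2s^2/(\beta\mu-1)$. The bound $e_t\le\alpha/r^2+\nu/r$ holds for $t=1$. If it holds for $t$, then $0\le1-\beta\mu/r\le r/(r+1)$ yields

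$$
e_{t+1}\le\frac{\alpha}{(r+1)^2}+\Bigl(1-\frac{\beta\mu}r\Bigr)\frac\nu r+\frac{(\beta\mu-1)\nu}{r^2}
=\frac{\alpha}{(r+1)^2}+\frac{(r-1)\nu}{r^2}
\le\frac{\alpha}{(r+1)^2}+\frac{\nu}{r+1}. \qquad ∎
$$

In [3, Theorem 1], the first term is $(\gamma+1)e_1/((\gamma+T+1)n_b)$. Theorem 4 implies that version whenever $T\ge(\gamma+1)(n_b-1)$. For smaller $T$ it can fail. Take $Q(x)=x^2/2$, $\sigma=0$, $\beta=2$, $\gamma=3$ and $T=1$, and start every process at $1$. The squared error is then $1/4$, which exceeds the claimed $4/(5n_b)$ when $n_b\ge4$.
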